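# The Coherence Limit of Guaranteed Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rank-one terms the moment approach to tensor decomposition can recover when the only assumption is that the factors have pairwise inner products at most $\Delta$ in magnitude. For symmetric tensors of any fixed order $m\ge3$, the answer is $\Theta(\Delta^{-(m-1)})$, uniformly in the dimension and the weights. This limit is attained by a semidefinite program (SDP) of polynomial size, namely level $2\lfloor m/2\rfloor$ of the Lasserre hierarchy. For $m=3$ this is the smallest level. For $m\ge4$ we obtain exact, deterministic decomposition of overcomplete tensors with up to order $n^{(m-1)/2}$ incoherent factors in $\mathbb R^n$. We also show that every even level $K<m$ has limit $\Theta(\Delta^{-K})$, and that for all $m\ge4$ the smallest SDP is polynomially weaker than nuclear norm minimization. The proofs rest on a dimension-free method for turning approximate sum-of-squares certificates into exact ones.

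## 1. Introduction

A symmetric tensor $A=\sum_{i=1}^r\lambda_ix_i^{\otimes m}$ with unit factors lists the order-$m$ moments of a discrete measure on the sphere. Tang & Shah (2015) proposed to find that measure by minimizing total mass, and to solve this problem through the Lasserre hierarchy. For $m=3$ they proved that the measure problem and its smallest relaxation both succeed when the Gram matrix of the factors is within $0.0016$ of the identity in operator norm.

Their experiments and their necessary condition concern a different quantity, the coherence $\Delta=\max_{i\ne j}|\langle x_i,x_j\rangle|$, which is the analogue of minimum separation in super-resolution. In terms of coherence, their theorem covers $r\lesssim1/\Delta$, while the necessary condition $\Delta\le\cos(2/m)$ does not involve $r$ at all. Three questions are left open. Where is the boundary of guaranteed recovery in the $(r,\Delta)$ plane? Can higher orders carry the guarantee beyond $r=n$? Is the smallest SDP essentially as strong as the measure problem, as they suggest?

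We answer all three. First, the condition $r\Delta^{m-1}\le c_m$ guarantees recovery, both by the measure problem and by an SDP whose level depends only on $m$. No randomness, spectral norm bound, or linear independence of the factors is assumed. Second, explicit configurations show that the exponent $m-1$ is optimal. Third, level $K$ can fail with $O(\Delta^{-K})$ factors. Measured by worst-case coherence, the smallest SDP therefore matches the measure problem when $m=3$ and at no higher order.

## 2. Connections to Prior Art

For a finite dictionary, $\ell_1$ minimization recovers a number of atoms inversely proportional to their coherence (Donoho & Elad, 2003). The atoms $x_i^{\otimes m}$ have coherence $\Delta^m$, so our result says that passing to the continuous dictionary of all rank-one tensors costs exactly one power of $\Delta$.

Lim & Comon (2014) derive uniqueness of a tensor decomposition from coherence for $r\lesssim m/\Delta$, using Kruskal's theorem. Its generalization by Lovitz & Petrov (2023) allows more terms, but does not concern the nuclear norm. Jennrich's algorithm (Harshman, 1970) on a reshaped tensor and the FOOBI method (De Lathauwer et al., 2007) need the tensors $x_i^{\otimes\lfloor m/2\rfloor}$ to be linearly independent. Coherence guarantees this only for $r\lesssim\Delta^{-\lfloor m/2\rfloor}$. We know of no earlier exact recovery algorithm with a larger exponent under coherence alone. Ma et al. (2016, Theorem 1.5) approximately recover separated factors with equal weights, from a tensor whose order grows with the desired accuracy.

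Stronger hypotheses allow larger ranks. Li et al. (2016) treat nonsymmetric third-order tensors with about $n^{17/16}$ terms, assuming incoherence together with two spectral conditions. They also point out the gap between the known necessary and sufficient coherence conditions. Extending the orthogonal case of Potechin & Steurer (2017), Kivva & Potechin (2020) prove exactness of an SDP for $n^{m/2}/\operatorname{polylog}n$ random nonsymmetric factors. There are further results for generic factors (Koiran, 2024) and for random factors with larger running times (arXiv:2612.07768). These results do not cover arbitrary incoherent factors.

Several ingredients below come from earlier work. Certifying a measure by interpolating values and gradients follows Candès & Fernandez-Granda (2014) and Tang & Shah (2015). The signed formulation for even orders appears in Nie (2017), and cumulative coherence of tensor factors in Derksen (2016). Kivva & Potechin correct a Gram matrix so that it vanishes on the factors, using random matrix estimates; Lemma 5 is a deterministic counterpart. Step 3 of Section A.5 uses the Cauchy–Schwarz and index-swapping argument of Ge & Ma (2015). Our extraction step is FOOBI. Our counterexamples use the polynomial phase vectors of Alltop (1980) and Klappenecker et al. (2005), and were suggested by a construction of Alon (1994).

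## 3. Model and Algorithm

### 3.1. Model for tensor decomposition

Fix $m\ge3$ and let
$$A=\sum_{i=1}^r\lambda_i\,x_i^{\otimes m},\qquad x_i\in\mathbb S^{n-1},\quad\lambda_i\ne0. \tag{1}$$
Write $s_i=\operatorname{sign}\lambda_i$ and $J_\sigma=\{i:s_i=\sigma\}$. Besides the coherence $\Delta$, we use the cumulative coherence
$$\beta_d=\max_j\sum_{i\ne j}|\langle x_i,x_j\rangle|^d\le r\Delta^d .$$

When $m$ is odd, we absorb the signs into the factors, and the index $\sigma$ takes only the value $+1$. When $m$ is even, $\sigma$ ranges over $\pm1$, and uniqueness is understood up to replacing $x$ by $-x$. The tensor nuclear norm $\|A\|_*$ is the value of
$$\min_{\mu_\sigma\ge0}\ \sum_\sigma\mu_\sigma(\mathbb S^{n-1})\quad\text{subject to}\quad\sum_\sigma\sigma\int x^{\otimes m}\,d\mu_\sigma=A. \tag{2}$$
The intended solution is $\mu_\sigma^\star=\sum_{i\in J_\sigma}|\lambda_i|\delta_{x_i}$.

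### 3.2. Moment relaxation

Polynomials are regarded as functions on the sphere. Let $K\ge m/2$ be an integer. Level $K$ of the hierarchy (Lasserre, 2001) replaces $\mu_\sigma$ by a linear functional $y_\sigma$ on polynomials of degree at most $2K$:
$$\min\ \sum_\sigma y_\sigma(1)\quad\text{subject to}\quad\sum_\sigma\sigma\,y_\sigma(x^{\otimes m})=A,\qquad y_\sigma(g^2)\ge0\ \text{ for }\deg g\le K. \tag{3}$$
Its value satisfies $\|A\|_{K,*}\le\|A\|_*\le\sum_i|\lambda_i|$. For $m=3$ this is the SDP of Tang & Shah.

For a form $q$ of degree $m$, let $\langle q,A\rangle=\sum_i\lambda_iq(x_i)$ be the pairing of its coefficient tensor with $A$. The dual of (3) maximizes $\langle q,A\rangle$ subject to each $1-\sigma q$ being a sum of squares (SOS) of polynomials of degree at most $K$. Adding the uniform measure to each $\mu_\sigma^\star$ gives a strictly feasible point of (3). Hence there is no duality gap and the dual optimum is attained.

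### 3.3. Extracting the factors

Set
$$k=\lfloor\min(K,m)/2\rfloor .$$
After solving (3), proceed as follows.

1. Compute the range $V$ of the matrix $\sum_\sigma y_\sigma\big(x^{\otimes2k}(x^{\otimes2k})^T\big)$.
2. Draw two Gaussian elements $M_1,M_2$ from the space of fully symmetric tensors in $V\otimes V$, and view them as matrices.
3. Read off $\pm x_i$ from the eigenvectors of $M_1M_2^\dagger$ in $V$, and solve the linear system (1) for the weights.

For $K\le m$, all objects have size $n^{O(m)}$. We describe the procedure in exact arithmetic.

## 4. Main Results

Let $\mathcal P$ be the space of polynomials of degree at most $4k$ on the sphere, restricted to even polynomials when $m$ is even. Let $\mathcal F\subset\mathcal P$ consist of those members that agree on the sphere with a form of degree $m$. The *jet* of $f$ at $x_j$ is
$$\mathrm{jet}_jf=f(x_j)x_j+\nabla_{\mathbb S}f(x_j)\in\mathbb R^n,$$
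which records the value and the tangential gradient. We call $f$ *flat on $J$* if $\mathrm{jet}_jf=0$ for all $j\in J$.

**Proposition 1.** *Suppose that:*

1. *every tuple in $(\mathbb R^n)^r$ is the tuple of jets of some member of $\mathcal F$;*
2. *some $q\in\mathcal F$ satisfies $q(x_i)=s_i$ for all $i$ and has the following property. For each $\sigma$ and each $f\in\mathcal P$ flat on $J_\sigma$, there is $C_f>0$ such that both $C_f(1-\sigma q)\pm f$ are SOS of polynomials of degree at most $2k$.*

*Then $\|A\|_{K,*}=\|A\|_*=\sum_i|\lambda_i|$, and every optimal solution of (3) satisfies*
$$y_\sigma(f)=\sum_{j\in J_\sigma}|\lambda_j|f(x_j)\qquad\text{for all }f\in\mathcal P. \tag{4}$$

Our main theorem supplies such a certificate.

**Theorem 1.** *For each $m\ge3$ there is $c_m>0$ with the following property. Let $K\ge m/2$ and $k=\lfloor\min(K,m)/2\rfloor$, and suppose that*
$$r\,\Delta^{\min(2k,\,m-1)}\le c_m. \tag{5}$$
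*Then $\|A\|_{K,*}=\|A\|_*=\sum_i|\lambda_i|$, and (1) is the unique decomposition attaining the nuclear norm. Every optimal solution of (3) satisfies (4), and the procedure of Section 3.3 returns (1) with probability one.*

*When $2k<m$, hypothesis (5) can be weakened to $\beta_{2k}\le c_m$.*

For $K=2\lfloor m/2\rfloor$, condition (5) reads $r\Delta^{m-1}\le c_m$. We have not computed $c_m$.

For $m=3$ and $K=2$, the condition $\beta_2\le c_3$ asks only that each column of $X^TX-I$ have small Euclidean norm, where $X=[x_1,\dots,x_r]$. The operator norm of this matrix may be arbitrarily large, and the factors may be linearly dependent.

For $m\ge4$ and $\Delta=O(n^{-1/2})$, the theorem covers $r$ up to order $n^{(m-1)/2}$. Lemma 7 provides configurations with these parameters. Already at order four, the rank can thus grow like $n^{3/2}$.

The next theorem gives the converse.

**Theorem 2.** *Let $m\ge3$ and $0<\Delta<1$.*

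1. *Some decomposition with coherence at most $\Delta$ and $r\le2\big(2(m-1)^2/\Delta\big)^{m-1}$ has $\|A\|_*<\sum_i|\lambda_i|$.*
2. *For every $K\ge m/2$, some decomposition with coherence at most $\Delta$ and $r\le4(2K^2/\Delta)^K$ has $\|A\|_{K,*}<\sum_i|\lambda_i|$.*

Let $r_m(\Delta)$ be the largest integer such that $\|A\|_*=\sum_i|\lambda_i|$ for every decomposition, in every dimension, with at most that many factors and coherence at most $\Delta$. Define $r_{m,K}(\Delta)$ in the same way from $\|\cdot\|_{K,*}$. Since $1\le r_{m,K}\le r_m$, the two theorems give the following.

**Corollary 1.** *Up to constants depending only on $m$,*
$$r_m(\Delta)\asymp\Delta^{-(m-1)},\qquad r_{m,K}(\Delta)\asymp\Delta^{-\min(K,\,m-1)}\quad\text{if $K$ is even or }K\ge m.$$
*For odd $K<m$ we have $\Delta^{-(K-1)}\lesssim r_{m,K}(\Delta)\lesssim\Delta^{-K}$.*

Suppose $K\le m-2$ and $\Delta$ is small. The examples in part 2 of Theorem 2 then satisfy $r\Delta^{m-1}\le c_m$, so the measure problem recovers them while level $K$ does not. This applies to the smallest level $\lceil m/2\rceil$ for every $m\ge4$. For odd $m$, the first level with the full exponent is exactly $m-1$.

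## 5. Extensions

The certificate also controls noise. Write $M(y)=y\big(x^{\otimes2k}(x^{\otimes2k})^T\big)$, and let $\|\cdot\|_{\rm tr}$ be the matrix trace norm.

**Corollary 2.** *Under the hypotheses of Theorem 1, let $\hat y$ solve (3) with $A$ replaced by $A+E$, where $E$ is any symmetric tensor of order $m$. Then*
$$\|M(\hat y_\sigma)-M(\mu^\star_\sigma)\|_{\rm tr}\le C_m\Lambda\,\|E\|_{K,*},$$
*where $\Lambda=1$ if $2k<m$, and $\Lambda\le C_m\,r^{1/(2m-2)}$ if $2k=m$.*

In particular, for $m=3$ the smallest SDP extrapolates third moments to fourth moments with a noise amplification independent of $n$, $r$ and the weights.

## 6. Conclusions

Pairwise incoherence alone guarantees exact decomposition of order-$m$ tensors with up to order $\Delta^{-(m-1)}$ terms. This is the limit of nuclear norm minimization, and a fixed level of the moment hierarchy reaches it. We have not determined the optimal constants. For odd levels $K<m$, our upper and lower exponents still differ by one.

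# Supplementary Material

Throughout, $C$, $c$ and implied constants are positive and depend only on $m$. The constant $c_m$ is chosen last, and sufficiently small. Matrix norms are operator norms, and $e_j$ is a standard basis vector.

## A.1. Proof of Proposition 1 and an extraction lemma

Taking $f=0$ in hypothesis 2 shows that $1-\sigma q$ is SOS. Every feasible $y$ satisfies
$$\sum_\sigma y_\sigma(1)=\sum_i|\lambda_i|+\sum_\sigma y_\sigma(1-\sigma q).$$
So the optimal value is $\sum_i|\lambda_i|$, and an optimal $y$ has $y_\sigma(1-\sigma q)=0$. By hypothesis 2, $y_\sigma$ then annihilates every member of $\mathcal P$ that is flat on $J_\sigma$.

Given $f\in\mathcal P$, choose $\psi\in\mathcal F$ with the jets of $f$ on $J_\sigma$ and zero jets on $J_{-\sigma}$. Feasibility gives
$$y_\sigma(f)=y_\sigma(f-\psi)+y_{-\sigma}(\psi)+\sigma\langle\psi,A\rangle, \tag{6}$$
where the middle term is absent for odd $m$. The first two terms vanish, and the third equals the right side of (4). ∎

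**Lemma 1.** *If $\beta_{2k}$ is small enough, the tensors $x_i^{\otimes2k}$ are linearly independent. If $V$ is their span, every fully symmetric tensor in $V\otimes V$ is a linear combination of the $x_i^{\otimes4k}$.*

*Proof.* Put $\Gamma_{ij}=\langle x_i,x_j\rangle^k$ and $\varepsilon^2=\beta_{2k}$. By diagonal dominance, the Gram matrix of the $x_i^{\otimes2k}$ has eigenvalues at least $1-\varepsilon^2$.

Suppose $T=\sum_{i\ne j}\gamma_{ij}\,x_i^{\otimes2k}\otimes x_j^{\otimes2k}$ is fully symmetric. Exchanging the two middle blocks of $k$ indices in one copy of $T$ gives
$$(1-\varepsilon^2)^2\sum\gamma_{ij}^2\le\langle T,T\rangle=\sum\gamma_{ij}\gamma_{i'j'}\,\Gamma_{ii'}\Gamma_{ij'}\Gamma_{ji'}\Gamma_{jj'}.$$
The symmetric matrix of this quadratic form has absolute row sums at most $\max_{i\ne j}(\sum_l|\Gamma_{il}\Gamma_{jl}|)^2\le(2\varepsilon+\varepsilon^2)^2$. For small $\varepsilon$ this forces $\gamma=0$. ∎

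## A.2. Gram norms and spectral truncation

Let $\hat x=x$ if $m$ is even and $\hat x=(x,1)/\sqrt2$ if $m$ is odd. Define the unit vectors
$$Y=x^{\otimes k},\qquad\varphi=\hat x^{\otimes k},\qquad\nu=Y\otimes\varphi .$$
Their values at $x_j$ are $Y_j,\varphi_j,\nu_j$, and we put $\tau_j=\langle\hat x_j,\hat x\rangle$. Note that $Y$ is the image of $\varphi$ under a linear map of norm at most $2^{k/2}$.

Let $|f|_\nu$ be the least norm of a symmetric matrix $Z$ with $f=\langle\nu,Z\nu\rangle$ on the sphere, and define $|F|_\varphi$ likewise. The functions with finite $|\cdot|_\nu$ are exactly the members of $\mathcal P$. We use the following immediate facts.

- We have $|\langle B\nu,B'\nu\rangle|_\nu\le\|B\|\|B'\|$, and similarly for $\varphi$.
- We have $|\langle z,\nu\rangle|_\varphi\le C\|z\|$ and $|F|_\nu\le|F|_\varphi$.
- The jets of $f$ have norm at most $C|f|_\nu$.

The symbol $\mathcal O(\delta)$ denotes a function with $|\cdot|_\nu\le C\delta$. A function is *tame* if it equals $\langle\nu,H\nu\rangle$ with $0\preceq H\preceq CI$.

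If vectors $a_j$ have Gram matrix $\Gamma$ and $S=\sum_ja_ja_j^T$, then for any interval $\mathcal I$ the vectors $\mathbf 1_{\mathcal I}(S)a_j$ have Gram matrix $\Gamma\mathbf 1_{\mathcal I}(\Gamma)$. This follows from the singular value decomposition.

**Lemma 2.** *Suppose $\|(\Gamma-I)e_j\|\le\varepsilon$ for all $j$, and let $0<\theta\le1$. Put $P=\mathbf 1_{[0,1+\theta]}(S)$, $u_j=Pa_j$ and $U=[u_1,\dots,u_r]$. Then*
$$UU^T=PS\preceq S,\qquad\|U\|^2\le1+\theta,\qquad\|U^Ta_j-e_j\|\le\varepsilon/\theta,\qquad\|u_j-a_j\|\le2\varepsilon/\theta.$$

*Proof.* The first two claims are clear. For $t\ge0$,
$$|t\mathbf 1_{t\le1+\theta}-1|\le|t-1|/\theta,\qquad t\mathbf 1_{t>1+\theta}\le2(t-1)^2/\theta^2.$$
Apply these inequalities spectrally to $U^Ta_j=\Gamma\mathbf 1_{[0,1+\theta]}(\Gamma)e_j$ and to $\|a_j-u_j\|^2=\langle e_j,\Gamma\mathbf 1_{(1+\theta,\infty)}(\Gamma)e_j\rangle$. ∎

Call a family $(u_j)_{j\in J}$ an *$\eta$-system* if
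$$\|U\|^2\le1+\eta,\qquad\|U^TY_j-e_j\|\le\eta,\qquad\|u_j-Y_j\|\le\eta\qquad(j\in J).$$
A subfamily of an $\eta$-system is again one. Until the end of Section A.3 we fix such a system with $\eta$ small, let sums run over $J$, and set
$$w_i=\langle u_i,Y\rangle^2.$$

If $F_i=\langle\varphi,Z_i\varphi\rangle$, then $\sum_iw_iF_i$ has Gram matrix $\sum_iu_iu_i^T\otimes Z_i$. Consequently
$$\Big|\sum_iw_iF_i\Big|_\nu\le C\max_i|F_i|_\varphi,\qquad\Big|\sum_i\alpha_iw_i\Big|_\varphi\le C\max_i|\alpha_i|\quad\text{for scalars }\alpha_i. \tag{7}$$
Moreover, $\sum_iw_iF_i$ is tame when $0\preceq Z_i\preceq CI$, and $1+\eta-\sum_iw_i$ is tame.

We also have
$$\Big\|\mathrm{jet}_j\Big(\sum_iw_iF_i\Big)-\mathrm{jet}_jF_j\Big\|\le C\eta\max_i|F_i|_\varphi. \tag{8}$$
Indeed, $\sum_i|w_i(x_j)-\delta_{ij}|\le3\eta$, which handles the value and the terms where the derivative falls on $F_i$. The remaining term is $2\sum_i\langle u_i,Y_j\rangle\langle u_i,\dot Y\rangle F_i(x_j)$, where $\dot Y$ is the derivative of $Y$ at $x_j$ along a unit tangent vector. Cauchy–Schwarz bounds the part with $i\ne j$. For $i=j$, use $\langle u_j,\dot Y\rangle=\langle u_j-Y_j,\dot Y\rangle$.

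The matrix $(w_i(x_j))_{j,i}$ is within $3\eta$ of the identity as an operator on $\ell_\infty$. Inverting it gives linear combinations $L_l$ of the $w_i$ with $L_l(x_j)=\delta_{lj}$. They satisfy
$$\sum_lL_lF_l=\sum_iw_i\tilde F_i,\qquad|\tilde F_i-F_i|_\varphi\le C\eta\max_l|F_l|_\varphi, \tag{9}$$
and the $\tilde F_i$ are constants when the $F_l$ are. Finally, define
$$\nu^\circ=\nu-\sum_jL_j\nu_j,\qquad W=\|\nu^\circ\|^2 .$$
The entries of $\nu^\circ$ are linear in $\nu$, have degree at most $2k$, and vanish at every $x_j$ with $j\in J$.

## A.3. From approximate to exact certificates

For a symmetric matrix $Z$, put
$$\mathrm{leak}(Z)=\max_{j\in J}|\langle\nu,Z\nu_j\rangle|_\varphi\le C\max_{j\in J}\|Z\nu_j\|.$$

**Lemma 3.** *We have $\langle\nu,Z\nu\rangle=\langle\nu^\circ,Z\nu^\circ\rangle+\sum_iw_iF_i$ with $|F_i|_\varphi\le C\,\mathrm{leak}(Z)$. In particular, the last sum is $\mathcal O(\mathrm{leak}(Z))$.*

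*Proof.* With $g_j=\langle\nu,Z\nu_j\rangle$, the difference of the two quadratic forms equals $\sum_jL_j\big(2g_j-\sum_lg_j(x_l)L_l\big)$. Apply (7) and (9) to the inner sum and then to the outer sum. ∎

Let $\Pi_j=I-\varphi_j\varphi_j^T$.

**Lemma 4.** *If $|F|_\varphi\le1$ and $\|\mathrm{jet}_jF\|\le\delta$, then $F=\langle\Pi_j\varphi,B\,\Pi_j\varphi\rangle+F'$ with $B$ symmetric, $\|B\|\le C$ and $|F'|_\varphi\le C\delta$.*

*Proof.* View $F=\langle\varphi,Z\varphi\rangle$ as a form of degree $2k$ in $\hat x$. We first arrange that its full gradient at $\hat x_j$ is $O(\delta)$. The tangential part is $O(\delta)$ by hypothesis, and the radial part is $O(\delta)$ by Euler's identity.

For odd $m$ there is one more direction, $(x_j,-1)$. The form $(\hat x(1)^2+\dots+\hat x(n)^2-\hat x(n+1)^2)\|\hat x\|^{2k-2}$ vanishes when $x$ is on the sphere and has a Gram matrix of norm one. Its gradient at $\hat x_j$ is $\sqrt2(x_j,-1)$. Subtracting a bounded multiple of this form removes the derivative in that direction and keeps $\|Z\|\le C$.

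Now write $\hat x=\tau_j\hat x_j+z$ with $z\perp\hat x_j$. Since $\varphi=\tau_j^k\varphi_j+\Pi_j\varphi$,
$$F=\langle\Pi_j\varphi,Z\,\Pi_j\varphi\rangle+\tau_j^k\big\langle2Z\varphi_j-\langle\varphi_j,Z\varphi_j\rangle\varphi_j,\ \varphi\big\rangle .$$
The last term expands as $\sum_{a=0}^k\tau_j^{2k-a}\langle g_a,z^{\otimes a}\rangle$, where the $g_a$ are tensors on $\hat x_j^\perp$ of Euclidean norm at most $C$. The bounds on the value and gradient give $g_0,g_1=O(\delta)$. These two terms form $F'$.

For $a\ge2$, the term is a bilinear form of norm at most $C$ in $\tau_j^{k-1}z$ and $\tau_j^{k-a+1}z^{\otimes(a-1)}$. Both vectors are images of $\Pi_j\varphi$ under linear contractions, so these terms can be absorbed into $B$. ∎

**Lemma 5.** *If $\eta$ is small enough and $f\in\mathcal P$ is flat on $J$, then $f=\langle\nu^\circ,Z\nu^\circ\rangle$ with $\|Z\|\le C|f|_\nu$. Consequently both $C|f|_\nu W\pm f$ are SOS.*

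*Proof.* Normalize $|f|_\nu=1$. By Lemma 3,
$$f=\langle\nu^\circ,Z_0\nu^\circ\rangle+\sum_iw_iF_i,\qquad\|Z_0\|\le1,\quad|F_i|_\varphi\le C.$$
Every quadratic form in $\nu^\circ$ is flat on $J$, so $\sum_iw_iF_i$ is flat too. Then (8) gives $\|\mathrm{jet}_jF_j\|\le C\eta$. Lemma 4 and (7) yield
$$\sum_iw_iF_i=\langle\nu,Z_1\nu\rangle+\mathcal O(\eta),\qquad Z_1=\sum_iu_iu_i^T\otimes\Pi_iB_i\Pi_i,\quad\|Z_1\|\le C.$$
Because $\Pi_j\varphi_j=0$,
$$\|Z_1\nu_j\|\le C\Big(\sum_{i\ne j}\langle u_i,Y_j\rangle^2\Big)^{1/2}\le C\eta .$$
A second use of Lemma 3 gives $f=\langle\nu^\circ,(Z_0+Z_1)\nu^\circ\rangle+f_1$ with $|f_1|_\nu\le C\eta\le1/2$. The remainder $f_1$ is again flat. Iterate and sum the geometric series. ∎

Define
$$\Omega_J=1-\sum_{j\in J}w_j\tau_j^2 .$$

**Lemma 6.** *Suppose $f$ is flat on $J$ and*
$$f=\kappa\,\Omega_J+(\text{tame})+\langle\nu,H'\nu\rangle+\mathcal O(\eta), \tag{10}$$
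*where $\kappa\in[1/2,1]$, $H'\succeq0$ and $\mathrm{leak}(H')\le C\eta$. If $\eta$ is small enough, then $f-cW$ is an SOS of polynomials of degree at most $2k$.*

No bound on $\|H'\|$ is assumed. This matters in Section A.5.

*Proof.* We first compare $W$ with $\Omega_J$. Expanding,
$$W=1+\sum_jL_j\Big(-2\langle\nu_j,\nu\rangle+\sum_l\langle\nu_j,\nu_l\rangle L_l\Big).$$
For $l\ne j$ we have $|\langle\nu_j,\nu_l\rangle|\le|\langle Y_j,Y_l\rangle|\le2\eta$. By (7) and (9), the inner sum over $l$ is within $C\eta$ of $w_j$ in $|\cdot|_\varphi$, and hence within $C\eta$ of $\langle Y_j,Y\rangle^2$. Therefore
$$W=1-\sum_jw_j+\sum_jw_jF_j+\mathcal O(\eta),\qquad F_j=1-2\langle\nu_j,\nu\rangle+\langle Y_j,Y\rangle^2.$$
Since $\mathrm{jet}_jF_j=0$, Lemma 4 gives $F_j=\langle\Pi_j\varphi,B_j\Pi_j\varphi\rangle$ with $\|B_j\|\le C$.

Let $T_a$ be the projector $\hat x_j\hat x_j^T$ acting on the $a$th tensor factor. These projectors commute, so
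$$\Pi_j=I-T_1\cdots T_k\preceq\sum_a(I-T_a).$$
The right side is a Gram matrix of $k(1-\tau_j^2)$. For a suitable constant $C_0\ge1$, the function $C_0(1-\tau_j^2)-F_j$ thus has a bounded positive semidefinite Gram matrix. It follows that
$$C_0\Omega_J-W=(C_0-1)\Big(1-\sum_jw_j\Big)+\sum_jw_j\big(C_0(1-\tau_j^2)-F_j\big)+\mathcal O(\eta)=(\text{tame})+\mathcal O(\eta).$$

Substituting into (10),
$$f=(\kappa/C_0)W+\langle\nu,(H+H')\nu\rangle+\mathcal O(\eta),\qquad0\preceq H\preceq CI.$$
Evaluation at $x_j$ gives $\langle\nu_j,H\nu_j\rangle\le C\eta$, so $\|H\nu_j\|\le C\sqrt\eta$. By Lemma 3,
$$f=(\kappa/C_0)W+\langle\nu^\circ,(H+H')\nu^\circ\rangle+f',\qquad|f'|_\nu\le C\sqrt\eta.$$
The remainder $f'$ is flat on $J$, so $f'+C\sqrt\eta\,W$ is SOS by Lemma 5. The claim follows with $c=1/(4C_0)$. ∎

By Lemmas 5 and 6, hypothesis 2 of Proposition 1 holds once we find $q\in\mathcal F$ with $\mathrm{jet}_iq=s_ix_i$ such that each $1-\sigma q$ has the form (10) with $J=J_\sigma$. The next two sections construct $q$ and verify hypothesis 1. Sums now run over all $i$ unless indicated otherwise.

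## A.4. Dual certificate: the case $2k<m$

Assume $\beta_{2k}\le c_m$. Apply Lemma 2 to $a_j=Y_j$ with $\varepsilon=\sqrt{c_m}$ and $\theta=\sqrt\varepsilon$. This gives an $\eta$-system with $\eta=2\sqrt\varepsilon$.

For $v\in\mathbb R^n$, put $F_{i,v}=\langle v,x\rangle$ if $m$ is odd, and $F_{i,v}=\langle x_i,x\rangle\langle v,x\rangle$ if $m$ is even. Then $\mathrm{jet}_iF_{i,v}=v$ and $|F_{i,v}|_\varphi\le C\|v\|$. The form
$$\psi_v=\sum_iw_iF_{i,v_i}$$
has the parity of $m$ and degree at most $\min(m,4k)$, so it belongs to $\mathcal F$.

By (8), the linear map $(v_i)\mapsto(\mathrm{jet}_j\psi_v)$ is within $C\eta$ of the identity for the norm $\max_i\|v_i\|$. It is therefore invertible. This proves hypothesis 1, with $|\psi_v|_\nu$ at most $C$ times the largest prescribed jet.

Let $q=\psi_v$ have jets $s_jx_j$. Then $v_j=s_jx_j+O(\eta)$. For odd $m$, the identity $1-\langle x_i,x\rangle=(1-\tau_i^2)+(1-\tau_i)^2$ gives
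$$1-q=\Omega_{J_+}+\sum_iw_i(1-\tau_i)^2+\mathcal O(\eta).$$
The sum is tame because $1-\tau_i$ is a bounded linear form in $\hat x$. For even $m$,
$$1-\sigma q=\Omega_{J_\sigma}+\sum_{i\in J_{-\sigma}}w_i\tau_i^2+\mathcal O(\eta).$$
In both cases we obtain (10) with $H'=0$.

## A.5. Dual certificate: the case $2k=m$

Now $k\ge2$, $\varphi=Y$ and $\tau_i=\langle x_i,x\rangle$. The previous certificate has too high a degree. We use an interpolation operator of large norm $\Lambda$ instead, and construct a first approximation whose jets have error much smaller than $1/\Lambda$.

Only an upper bound on the coherence is needed, so enlarge $\Delta$ until $r\Delta^{2k-1}=c_m$. Then $\rho=\Delta+r\Delta^{2k-1}$ tends to zero with $c_m$. Set
$$D=1+r\Delta^{2k-2},\qquad\varepsilon=\Delta\sqrt D,\qquad\theta=\rho^{1/2},\qquad\eta=\rho^{1/4},\qquad\Lambda=\sqrt{D/\theta}.$$
These parameters satisfy
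$$\Delta D=\varepsilon\sqrt D=\rho,\qquad\Delta\le\varepsilon\le\theta^2,\qquad\Delta\Lambda^2=\theta,\qquad\varepsilon\Lambda/\theta=\eta. \tag{11}$$
The Gram matrix $\Gamma$ of the $Y_j$ obeys $\|(\Gamma-I)e_j\|\le\varepsilon$.

Let $Y'=x^{\otimes(k-1)}$ and $S'=\sum_jY_j'Y_j'^T$. Split
$$Y_j'=l_j+h_j,\qquad l_j=\mathbf 1_{[0,\Lambda^2]}(S')Y_j'.$$
Since $\langle Y_j',S'Y_j'\rangle\le D$, we have
$$\|h_j\|^2\le\theta,\qquad\|[l_1,\dots,l_r]\|\le\Lambda. \tag{12}$$
The Gram matrices of $(l_j)$ and $(h_j)$ are spectral truncations of that of $(Y_j')$. Their columns therefore have norm at most $\sqrt D$.

**Step 1: interpolation.** We claim that any jets of norm at most one are attained by a form $\psi$ of degree $2k$ with $|\psi|_\varphi\le C\Lambda$.

Apply Lemma 2 to the $Y_j$ with truncation parameter $1$, and call the result $\tilde U$. Put $R=I-\tilde U\tilde U^T$. Then $\|R\|\le1$ and $\|RY_j\|\le C\varepsilon$.

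Let $\dot Y$ be the derivative of $Y$ at $x_j$ along a unit vector $\xi\perp x_j$. Using $\|X\|^2\le1+r\Delta$,
$$\|\tilde U^T\dot Y\|^2\le\sum_i\langle Y_i,\dot Y\rangle^2\le k^2\Delta^{2k-2}\sum_i\langle x_i,\xi\rangle^2\le k^2\rho. \tag{13}$$

Write the data as $\alpha_ix_i+v_i$ with $v_i\perp x_i$, and define
$$\psi=\sum_i\alpha_i\langle\tilde u_i,Y\rangle^2+\langle\tilde U^TY,B^TRY\rangle,\qquad B=[l_1\otimes v_1,\dots,l_r\otimes v_r].$$
The matrix $B^TB$ is the entrywise product of the Gram matrix of $(l_i)$ with a positive semidefinite matrix whose diagonal is at most one. Hence $\|B\|\le\Lambda$ and $|\psi|_\varphi\le C\Lambda$.

At $x_j$, the first sum has value $\alpha_j+O(\varepsilon)$, and its derivative is $O(\sqrt\rho)$ by (13). The second term has value $O(\varepsilon\Lambda)$, and its derivative is
$$\langle l_j\otimes v_j,R\dot Y\rangle+O(\varepsilon\Lambda)=\langle Y_j'\otimes v_j,\dot Y\rangle+O(\eta)=\langle v_j,\xi\rangle+O(\eta),$$
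by (11)–(13). So the linear map from data to jets is within $C\eta$ of the identity. Inverting it proves the claim, and with it hypothesis 1.

**Step 2: the dual polynomial.** Let $G$ be the Gram matrix of the vectors $h_j\otimes x_j$. Its diagonal entries are at most $\theta$, and the off-diagonal part of each column has norm at most $\Delta\sqrt D=\varepsilon$. Define
$$N=\mathbf 1_{(2\theta,\infty)}\Big(\sum_j(h_j\otimes x_j)(h_j\otimes x_j)^T\Big).$$
Since $l_i\perp h_j$ for all $i,j$, the projector $N$ annihilates every $l_i\otimes x_i$. The vectors $NY_j$ therefore have Gram matrix $G_N=G\mathbf 1_{(2\theta,\infty)}(G)$. For $t>2\theta$ we have $t\le2(t-G_{jj})$, and so
$$\|G_Ne_j\|\le2\|(G-G_{jj}I)e_j\|\le2\varepsilon,\qquad\|NY_j\|^2\le\frac{\|G_Ne_j\|^2}{2\theta}\le\frac{2\varepsilon^2}{\theta}.$$

Put
$$a_j=(I-N)Y_j=l_j\otimes x_j+d_j,\qquad d_j=(I-N)(h_j\otimes x_j).$$
By construction, $\|[d_1,\dots,d_r]\|^2\le2\theta$. The Gram matrix of the $a_j$ is $\Gamma-G_N$, whose $j$th column is within $3\varepsilon$ of $e_j$.

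Apply Lemma 2 to the $a_j$ with parameter $\theta$. The resulting $u_j$ lie in the span of the $a_j$, hence in $\ker N$, so $U^TY_j=U^Ta_j$. We obtain
$$\|U\|^2\le1+\theta,\qquad\|U^TY_j-e_j\|\le3\varepsilon/\theta,\qquad\|u_j-Y_j\|\le C\varepsilon/\theta. \tag{14}$$
For small $\rho$ this is an $\eta$-system. As before, set $w_i=\langle u_i,Y\rangle^2$.

The form $\sum_is_iw_i$ has Gram matrix $Q=U\operatorname{diag}(s)U^T$, and (14) gives $QY_j=s_jY_j+O(\varepsilon/\theta)$. Its jets are therefore $s_jx_j+O(\varepsilon/\theta)$. Correct them by Step 1. Since $\varepsilon\Lambda/\theta=\eta$, we obtain a form $q$ of degree $m$ with
$$\mathrm{jet}_jq=s_jx_j,\qquad q=\sum_is_iw_i+\mathcal O(\eta). \tag{15}$$

**Step 3: positivity.** Define
$$b_i=\langle u_i,Y\rangle\langle l_i,Y'\rangle,\qquad\Phi=\sum_ib_ix_i .$$
The identity $UU^T=PS$ in Lemma 2 and the bound on the $d_i$ give
$$\sum_iw_i=\sum_i\langle u_i,Y\rangle\langle a_i,Y\rangle=\langle x,\Phi\rangle+\mathcal O(\eta). \tag{16}$$

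Next, expand
$$\|\Phi\|^2=\sum_ib_i^2+\sum_{i\ne j}\langle x_i,x_j\rangle b_ib_j .$$
By (7) and (12), the first sum is $\sum_iw_i\tau_i^{2k-2}+\mathcal O(\eta)$. For the second, let $p_{ij}=\langle u_i,Y\rangle\langle l_j,Y'\rangle x$, so that $b_ib_j=\langle p_{ij},p_{ji}\rangle$. The family $(p_{ij})$ is the image of $\nu=Y\otimes Y'\otimes x$ under a linear map of norm at most $C\Lambda$. The second sum is thus $\mathcal O(\Delta\Lambda^2)$, and so
$$\|\Phi\|^2=\sum_iw_i\tau_i^{2k-2}+\mathcal O(\eta). \tag{17}$$

Combine (15)–(17) with the identity $1-\langle x,\Phi\rangle=\frac12(1-\|\Phi\|^2)+\frac12\|x-\Phi\|^2$. This gives
$$\begin{aligned}1-\sigma q={}&\tfrac12\Omega_{J_\sigma}+\tfrac12\sum_{i\in J_\sigma}w_i\big(\tau_i^2-\tau_i^{2k-2}\big)+\sum_{i\in J_{-\sigma}}w_i\big(2-\tfrac12\tau_i^{2k-2}\big)\\&+\tfrac12\|x-\Phi\|^2+\mathcal O(\eta).\end{aligned} \tag{18}$$
Both sums are tame. In the notation of Lemma 6, the factors multiplying $w_i$ have the positive semidefinite Gram matrices $T_1-T_1\cdots T_{k-1}$ and $2I-\frac12T_1\cdots T_{k-1}$.

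**Step 4: the last square.** The vector $(\|x\|^{2k-2}x-\Phi)\otimes x$ is homogeneous of degree $2k$, so it equals $B'\nu$ for some matrix $B'$. With $H'=B'^TB'$, we have
$$\langle\nu,H'\nu\rangle=\|x-\Phi\|^2,\qquad\langle\nu,H'\nu_j\rangle=\tau_j\langle x-\Phi,z_j\rangle,\qquad z_j=x_j-\Phi(x_j).$$
Write $z_j=\sum_i\gamma_ix_i$ with $\gamma_i=\delta_{ij}-\langle u_i,Y_j\rangle\langle l_i,l_j\rangle$. By (12), (14) and Cauchy–Schwarz,
$$|\gamma_j|\le C\theta,\qquad\max_{i\ne j}|\gamma_i|\le3\varepsilon/\theta,\qquad\sum_{i\ne j}|\gamma_i|\le3\varepsilon\sqrt D/\theta=3\theta.$$
Hence $\|z_j\|\le C\theta$. For $i\ne j$ we also get $|\langle x_i,z_j\rangle|\le|\gamma_i|+\Delta\|\gamma\|_1\le C\varepsilon/\theta$. Now
$$\tau_j\langle x-\Phi,z_j\rangle=\tau_j\langle x,z_j\rangle-\sum_i\langle x_i,z_j\rangle\langle u_i,Y\rangle\langle l_i\otimes x_j,Y\rangle .$$
In the norm $|\cdot|_\varphi$, the first term and the term $i=j$ are $O(\theta)$. The remaining terms together are at most $\|U\|\cdot C(\varepsilon/\theta)\cdot\Lambda\le C\eta$. Thus $\mathrm{leak}(H')\le C\eta$, and (18) has the form (10).

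## A.6. Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Sections A.3–A.5 verify the hypotheses of Proposition 1. This gives the values of both norms and (4). In both cases $\beta_{2k}\le c_m$, so Lemma 1 applies.

By (4), the space $V$ computed in Section 3.3 is the span of the $x_i^{\otimes2k}$. By Lemma 1, the matrices $M_1,M_2$ are random linear combinations of the $x_i^{\otimes2k}(x_i^{\otimes2k})^T$. Almost surely, the ratios of their coefficients are distinct and nonzero. The eigenvectors of $M_1M_2^\dagger$ in $V$ are then the $x_i^{\otimes2k}$. Hypothesis 1 implies that the $x_i^{\otimes m}$ are linearly independent, so the weights are determined.

An optimal solution of (2) is optimal for (3). Applying (4) to $f=\operatorname{dist}(x^{\otimes2k},V)^2$ shows that every point $x$ of its support has $x^{\otimes2k}\in V$. By Lemma 1, $x^{\otimes4k}$ is a combination of the $x_i^{\otimes4k}$. Its square flattening has rank one, so only one coefficient is nonzero and $x=\pm x_i$. Since $q=\sigma$ on the support of $\mu_\sigma$, each point occurs with the correct sign. Independence of the $x_i^{\otimes m}$ fixes the weights. ∎

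*Proof of Corollary 2.* Write $\delta=\|E\|_{K,*}$. Subadditivity gives $\sum_\sigma\hat y_\sigma(1)\le\sum_i|\lambda_i|+\delta$. Both $1\pm q$ are SOS, so $|\langle q,E\rangle|\le\delta$. Hence $\sum_\sigma\hat y_\sigma(1-\sigma q)\le2\delta$. By Lemmas 5 and 6,
$$|\hat y_\sigma(f)|\le C\delta\,|f|_\nu\qquad\text{for every $f\in\mathcal P$ flat on }J_\sigma.$$

Take $f=\langle x^{\otimes2k},Zx^{\otimes2k}\rangle$ with $\|Z\|\le1$. The interpolant in (6) can be chosen with $|\psi|_\nu\le C\Lambda$, where $\Lambda=1$ in Section A.4. Since both $|\psi|_\nu\pm\psi$ are SOS, we have $|\langle\psi,E\rangle|\le C\Lambda\delta$. Identity (6), with $A+E$ in place of $A$, now gives $|\hat y_\sigma(f)-\int f\,d\mu_\sigma^\star|\le C\Lambda\delta$. Maximize over $Z$. In Section A.5, $\Lambda^2\le1/\Delta=(r/c_m)^{1/(m-1)}$. ∎

## A.7. Proof of Theorem 2

We use Weil's bound (Lidl & Niederreiter, 1997, Theorem 5.38). If $p$ is prime, $\omega=e^{2\pi\mathrm i/p}$, and $f\in\mathbb F_p[t]$ has degree $1\le e<p$, then $|\sum_{a\in\mathbb F_p}\omega^{f(a)}|\le(e-1)\sqrt p$.

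**Lemma 7.** *Let $d\ge2$ and let $p>d^2$ be prime. There are disjoint sets $\mathcal X_0,\mathcal X_1$, each of $p^d$ unit vectors in $\mathbb R^{p^2}$, whose union has coherence at most $d^2/p$ and which satisfy*
$$\sum_{x\in\mathcal X_0}g(x)=\sum_{x\in\mathcal X_1}g(x)\qquad\text{whenever }\deg g\le d. \tag{19}$$

*Proof.* Identify $\mathbb R^{p^2}$ with the Hermitian $p\times p$ matrices. For $b\in\{0,1\}$, let $\mathcal X_b$ consist of the matrices
$$x_f=\tfrac1p\big(\omega^{f(a)-f(a')}\big)_{a,a'\in\mathbb F_p},\qquad f(t)=bt^{d+1}+f_dt^d+\dots+f_1t,\quad f_1,\dots,f_d\in\mathbb F_p .$$
They have unit norm. For $f\ne f'$, Weil's bound gives
$$\langle x_f,x_{f'}\rangle=\Big|\frac1p\sum_a\omega^{f(a)-f'(a)}\Big|^2\le\frac{d^2}{p}<1 .$$

It suffices to check (19) on monomials in the matrix entries. A monomial of degree $j\le d$ takes the value $p^{-j}\omega^{\sum_{l\le j}(f(a_l)-f(a_l'))}$ at $x_f$. Its sum over $f_1,\dots,f_d$ vanishes unless $(a_l)$ and $(a_l')$ have the same power sums of orders $1,\dots,d$. In that case, Newton's identities and $j<p$ show that the two multisets coincide. The monomial then equals $p^{-j}$ for every $f$. In either case the sum does not depend on $b$. ∎

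For the relevant $d$, choose a prime $p\in[d^2/\Delta,\,2d^2/\Delta]$ by Bertrand's postulate.

*Part 1.* Take $d=m-1$, and let the factors be the $2p^d$ points of $\mathcal X_0\cup\mathcal X_1$. Choose signs with
$$\sum_{x_i\in\mathcal X_0}s_ix_i\ne\sum_{x_i\in\mathcal X_1}s_ix_i .$$
This is possible because flipping one sign changes the difference of the two sides. Choose any weights with these signs. For odd $m$, absorbing the signs into the factors does not affect the coherence.

Suppose $\|A\|_*=\sum_i|\lambda_i|$. By norm duality, some form $q$ of degree $m$ satisfies $|q|\le1$ on the sphere and $q(x_i)=s_i$. Each $x_i$ is an extremum on the sphere, so $\nabla q(x_i)=ms_ix_i$. The entries of $\nabla q$ have degree $m-1$, and (19) contradicts the choice of signs.

*Part 2.* Take $d=K$, fix $z\in\mathcal X_0$, and put $\mathcal Y=(\mathcal X_0\cup\mathcal X_1)\setminus\{z\}$. By (19), a polynomial of degree at most $K$ that vanishes on $\mathcal Y$ also vanishes at $z$.

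Embed two isometric copies of $\mathbb R^{p^2}$ in $\mathbb R^{2p^2-1}$ so that they share $z$ and the two copies of $z^\perp$ are orthogonal. Inner products between the two copies of $\mathcal Y$ have the form $\langle x,z\rangle\langle x',z\rangle$, so they are at most $\Delta^2$. Give the first copy positive weights and the second negative weights. This decomposition has fewer than $4p^K$ factors and coherence at most $\Delta$.

Suppose $\|A\|_{K,*}=\sum_i|\lambda_i|$. By dual attainment, there is a form $q$ with $q(x_i)=s_i$ such that $1-q$ and $1+q$ are SOS of polynomials of degree at most $K$. For odd $m$, the second representation follows from the first by $x\mapsto-x$. The polynomials squared in $1-q$ vanish on the first copy of $\mathcal Y$, hence at $z$. Those squared in $1+q$ vanish on the second copy, hence also at $z$. This gives both $q(z)=1$ and $q(z)=-1$, a contradiction. ∎
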